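\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{m_{\mathrm{cert}}}
\newcommand{\me}{m_{\mathrm{est}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Pilot Cost of Certifying a Near-Capacity Rate on an Unknown Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many adaptively chosen pilot symbols are needed to certify a rate on an unknown discrete memoryless channel (DMC) with $N$ inputs and $M$ outputs. The task is to return, with probability $3/4$, an input distribution and a rate that it supports, within $\eps$ nats of capacity. There are three results. (1)~If the row entropies are known, $N/\eps^2+M/\eps$ pilots suffice up to logarithmic factors. (2)~If nothing is known, $N\ge\ln^3M$, and $\eps$ is below an absolute constant, the worst-case cost is
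\[
\Theta\Big(\frac{NM}{\eps\ln M}+\frac{N\ln^2\min\{N,M\}}{\eps^2}\Big).
\]
The first term is necessary even to estimate the value of the capacity. (3)~Suppose every transition probability is within relative deviation $\eta<1$ of the output marginal under uniform input. There are moment thresholds $g_k(\eta)$ such that, for fixed $\eta$, $k\ge2$ and $g_k(\eta)<\eps<g_{k-1}(\eta)$, the cost is $\Theta(NM^{1-1/k})$ when $M$ is large and $N\ge M^{1/k}\ln^2M$. The chi-squared approximation corresponds to $k=2$.
\end{abstract}

\section{Introduction}

For a DMC with known transition matrix $T$, every rate below
\begin{equation}
C(T)=\max_\pi I(\pi,T)
\end{equation}
is achievable, and the maximisation is a concave programme. In practice $T$ is seen only through pilot symbols. The designer must use them both to choose $\pi$ and to name a rate that is safe for it.

\subsection{Motivation}

Tavakoli, Nguyen and Bose~\cite{TNB} obtain certified rates from the chi-squared information, for channels whose entries deviate from the output marginal by a relative amount at most $\eta$. Channels estimated from pilots are one of their motivating applications. Their certificate takes the matrix as given, however, and they leave the statistical side open.

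This raises two questions. Must the $NM$ entries of $T$ be learnt before a near-capacity rate can be certified? And is the gap left by a second-moment approximation only a matter of convenient arithmetic, or is it forced when pilots are scarce? We show that the matrix need not be learnt, and that a gap of this order is forced until the number of pilots reaches order $NM^{2/3}$.

\subsection{Main Contributions}

\textbf{(C1) Reduction to row entropies.} Given any estimator of the entropy of a single row, $O(N)$ calls to it and $\tilde O(N/\delta^2+M/\delta)$ further pilots certify a rate. The gap is the spread of the estimator's bias plus $O(\delta)$, where $\delta$ bounds its standard deviation (Theorem~\ref{thm:red}).

\textbf{(C2) Exact order for general channels.} For $N\ge\ln^3M$ and $\eps$ below an absolute constant, we determine the cost of certification up to absolute constants (Theorem~\ref{thm:all}). If also $\eps\ge(\ln^3M)/M$, estimating the capacity has the same cost, $\Theta(NM/(\eps\ln M))$.

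\textbf{(C3) A staircase for bounded deviations.} On the class of~\cite{TNB} with uniform reference input, the cost is $\Theta(NM^{1-1/k})$ for every fixed $\eps$ strictly between the thresholds $g_k(\eta)$ and $g_{k-1}(\eta)$. Here $k\ge2$, $M$ is large and $N\ge M^{1/k}\ln^2M$ (Theorem~\ref{thm:stair}). The thresholds in the upper and lower bounds coincide.

\subsection{Relation to Prior Work}

The closest work is by Egger et al.~\cite{Egger}, who estimate capacity from an equal number of samples per input and give a confidence interval. Liu, Zhang and Poor~\cite{LZP} learn a metric and a rate for a fixed input distribution. McAllester and Stratos~\cite{MS} limit the mutual information that a given number of samples can certify. We know of no earlier matching bounds for capacity.

For the entropy of one distribution, the $M/\ln M$ law is due to Valiant and Valiant~\cite{VV}, and the minimax rate to Wu and Yang~\cite{WY} and Jiao et al.~\cite{JVHW}. Lemma~\ref{lem:row} adapts the polynomial estimator of the last two papers. Moment matching comes from~\cite{RRSS,PV,WY}, and the exponent $1-1/k$ of $k$-fold collisions is familiar from~\cite{AOST}. We also use symbol splitting~\cite{DK}, the solution of games by online learning~\cite{GK,FS}, the bandit regulariser of~\cite{AB}, and the standard best-arm lower bound argument~\cite{MT}.

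These results do not by themselves cover capacity, which couples all the rows through an unknown optimal output law. Theorem~\ref{thm:red} handles that coupling, without a union bound over rows.

\subsection{Paper Organisation}

Section~\ref{sec:setup} defines the problem. Section~\ref{sec:main} proves (C1) and (C2), and Section~\ref{sec:stair} proves (C3).

\section{Setup and Notation}
\label{sec:setup}

The channel is $T=[t_{ij}]_{N\times M}$, with $N,M\ge2$ and rows $t_i$. We write $u$ for the uniform distribution, $\varphi(t)=t\ln t$, and $(z)_d=z(z-1)\cdots(z-d+1)$. The letter $K$ denotes an absolute constant that may change from line to line.

\begin{definition}[Pilot cost]
A scheme with budget $m$ sends at most $m$ inputs. Each may be random and may depend on the earlier outputs. It returns an input distribution $\hat\pi$ and a number $\hat R$. It \emph{certifies} $T$ within $\eps$ if, with probability at least $3/4$,
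\begin{equation}
C(T)-\eps\le\hat R\le I(\hat\pi,T).
\end{equation}
It \emph{estimates} $C(T)$ within $\eps$ if $C(T)-\eps\le\hat R\le C(T)$ with that probability. The least budgets that work for every channel in a class are $\mc$ and $\me$. Clearly $\me\le\mc$.
\end{definition}

\begin{definition}[Bounded-deviation class~\cite{TNB}]
With $s_j=N^{-1}\sum_it_{ij}$, the class $\mathcal T(\eta)$ consists of the channels with $|t_{ij}-s_j|\le\eta s_j$ for all $i,j$. The marginal $s$ is arbitrary and unknown.
\end{definition}

\begin{definition}[Row oracle]
Let $h_i=D(t_i\|u)=\ln M-H(t_i)$. A $(w,\delta)$-\emph{oracle} answers each call on row $i$ with an independent random variable of mean $\tilde h_i=h_i+b_i$ and variance at most $\delta^2$. The unknown biases satisfy $0\le b_i\le w\le1$.
\end{definition}

\begin{definition}[Moment gap]
Call a random variable $U$ \emph{admissible} if $|U-1|\le\eta$ and $\EX U=1$. For $k\ge1$,
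\begin{equation}
g_k(\eta)=\max\big[\EX\varphi(U_1)-\EX\varphi(U_0)\big],
\end{equation}
where $U_0,U_1$ are admissible and share their first $k$ moments.
\end{definition}

\subsection{Classical Identities}

For every output law $q$,
\begin{equation}
\textstyle\sum_i\pi_iD(t_i\|q)=I(\pi,T)+D(\pi T\|q).
\label{eq:golden}
\end{equation}
If $U_0,U_1\in[0,A]$ share their first $k$ moments, expanding the exponential in the Poisson probabilities gives
\begin{equation}
\TV\big(\Poi(\lambda U_0),\Poi(\lambda U_1)\big)\le\sum_{d>k}\frac{(2\lambda A)^d}{d!}.
\label{eq:poi}
\end{equation}
For $0<\eta\le1$ put $\omega=\sqrt{1-\eta^2}$, $\rho=\eta/(1+\omega)$ and
\begin{equation}
a_d=\frac{2\rho^d(1+d\omega)}{d(d^2-1)},\qquad d\ge2 .
\label{eq:cheb}
\end{equation}
The coefficient of $\cos d\theta$ in $\ln(1+\eta\cos\theta)$ is $-2(-\rho)^d/d$. Multiplying by $1+\eta\cos\theta$ shows that its coefficient in $\varphi(1+\eta\cos\theta)$ is $(-1)^da_d$.

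\begin{lemma}[Properties of the moment gap]
\label{lem:gap}
We have $2a_{k+1}\le g_k(\eta)\le2\sum_{d>k}a_d$. For each $\delta>0$ there is a polynomial $p$ of degree at most $k$ with
\[
0\le\EX(p-\varphi)(U)\le g_k(\eta)+\delta
\]
for all admissible $U$.
\end{lemma}

\begin{proof}
Truncating the cosine series gives the upper bound. For the lower bound take $1+\eta\cos\theta$, with $\theta$ uniform on the even multiples and on the odd multiples of $\pi/(k+1)$. The two laws differ only at frequencies that are odd multiples of $k+1$, and those coefficients all have the same sign.

The admissible laws form a compact convex set, so the minimax theorem gives
\[
\inf_p\max_{U_0,U_1}\big[\EX(\varphi-p)(U_1)-\EX(\varphi-p)(U_0)\big]=g_k(\eta).
\]
Take a nearly optimal $p$ and adjust its constant term.
\end{proof}

\section{Main Results: Reduction and Pilot Cost of General Channels}
\label{sec:main}

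We use a known number $\Lambda\ge1$ such that
\begin{equation}
t_{ij}\le e^\Lambda/M\quad\text{for all }i,j.
\label{eq:flat}
\end{equation}
The choice $\Lambda=1+\ln M$ is always valid.

\subsection{Row Estimation Lemma}

We need the estimator of~\cite{WY,JVHW} with $\Lambda$ in place of $\ln M$ in the variance.

\begin{lemma}[Estimating one row]
\label{lem:row}
Under~\eqref{eq:flat} and for $\delta\le1/10$, a $(2\delta,\delta)$-oracle can be implemented with an average of $K[M/(\delta\ln M)+\Lambda^2/\delta^2]$ pilots per call.
\end{lemma}

\begin{proof}
Two batches of $\Poi(n)$ pilots give independent counts $Z_j,Z_j'\sim\Poi(\lambda_j)$, where $\lambda_j=nt_{ij}$. Let $L=\lceil(\ln M)/16\rceil$ and $L'=64L$. By~\eqref{eq:cheb} with $\eta=1$, the truncated Chebyshev series $\sum_{d\le L}c_dx^d$ is within $L^{-2}$ of $\varphi$ on $[0,2]$. It has $\sum|c_d|\le K4^L$. Define
\begin{align*}
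P(z)&=\textstyle L'\sum_dc_d(z)_d/L'^d+z\ln L',\\
\xi_j&=\mathbf 1\{Z_j'\le L'\}\big(P(Z_j)-\varphi(Z_j)+\tfrac12\big),\\
\hat h&=\textstyle n^{-1}\sum_j\big[\varphi(Z_j)+Z_j\ln(M/n)-\tfrac12+\xi_j\big].
\end{align*}

\textbf{Step 1 (Bias).} Drop the index $j$ and put $x=\lambda/L'$. The bias of one summand is
\begin{multline}
\PR(Z'\le L')\,[\EX P(Z)-\varphi(\lambda)]\\
+\PR(Z'>L')\,[\EX\varphi(Z)-\tfrac12-\varphi(\lambda)].
\label{eq:bias}
\end{multline}
For $v\ge-1$ we have $0\le\varphi(1+v)-v\le v^2$ and $|\varphi(1+v)-v-v^2/2+v^3/6|\le v^4/3$. Taking $v=Z/\lambda-1$ bounds the second bracket by $K/(1+\lambda)$ in absolute value. Its multiplier is at most $\lambda/L'$. For $x\le2$ the first bracket is at most $64/L$ in absolute value.

Since $\EX(Z)_d^2\le(\lambda+d)^{2d}$,
\[
1+\|P(Z)\|_2+\|\varphi(Z)\|_2+|\varphi(\lambda)|\le KL^24^L(1+x)^{2L}.
\]
For $x>2$, Chernoff's bound gives $\PR(Z'\le L')\le e^{-8xL}$. In that case both $\EX\xi^2$ and the first term of~\eqref{eq:bias} are $O(1/L)$. For $x\le2$ we get $\EX\xi^2\le Ke^{8L}\le K\sqrt M$. Summing~\eqref{eq:bias} over $j$ yields $|\EX\hat h-h_i|\le KM/(n\ln M)$.

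\textbf{Step 2 (Variance).} Let $f(z)=\varphi(z)+z\ln(M/n)$. Then $f(z+1)-f(z)$ is within $1$ of $\ln((z+1)M/n)$. Both $(Z+1)/(\lambda+1)$ and its reciprocal have mean at most $2$. The Poisson Poincar\'e inequality $\Var f(Z)\le\lambda\EX[f(Z+1)-f(Z)]^2$ therefore gives
\[
\Var f(Z_j)\le Knt_{ij}\big[1+\ln^2(Mt_{ij}+M/n)\big].
\]
If the argument of the logarithm is below $1$, use $t\ln^2(Mt)\le1/M$ for $Mt\le1$. Otherwise the squared logarithm is at most $K(\Lambda^2+M/n)$. Hence
\[
\Var\hat h\le K\Lambda^2/n+KM^{3/2}/n^2 .
\]
With $n$ of the stated order, the bias and the standard deviation are both at most $\delta$. Return $\hat h+\delta$.
\end{proof}

\subsection{Reduction to Row Entropies}

\begin{theorem}[Certification from a row oracle]
\label{thm:red}
Assume~\eqref{eq:flat} and $\delta\le1/10$, and let
\[
J=\big\lceil N\Lambda^2/\delta^2+M\ln^2(M/\delta)/\delta\big\rceil .
\]
There is a scheme that uses $2J$ pilots and, on average, $7N$ calls to a $(w,\delta)$-oracle, such that with probability at least $0.9$,
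\[
C(T)-w-K\delta\le\hat R\le I(\hat\pi,T).
\]
In particular, if the row entropies are known, $2J$ pilots certify $T$ within $K\delta$.
\end{theorem}

\begin{proof}
Put $\tilde I(\pi)=I(\pi,T)+\ip{\pi}{b}$, with maximum $\tilde C$ attained at $\pi^*$. Set
\[
p=\frac NJ,\quad\kappa=\frac{\delta^2}p\ge\Lambda^2,\quad
\tau=\frac\kappa{2\delta},\quad\gamma=\frac1{2\tau\sqrt N}.
\]

\textbf{Step 1 (The scheme).} Let $h_i^0$ be the median of five calls on row $i$, and $e_i=h_i^0-\tilde h_i$. Chebyshev's inequality gives $\PR(|e_i|>x\delta)\le10x^{-6}$, so $\EX e_i^4\le K\delta^4$.

Start from the uniform input law $\pi_1$ and run $J$ rounds. In round $r$, send a pilot drawn from $\pi_r$ and call its output $Y_r$. Let $A_r(j)$ count the symbol $j$ among $Y_1,\dots,Y_r$, and put
\[
q_r(j)=(1-\delta)\frac{A_{r-1}(j)+1}{r-1+M}+\frac\delta M,\quad\ell_r=\ln(Mq_r).
\]
Next draw $i$ from $\pi_r'=(\pi_r+\pi_1)/2$, send it, and observe $Y'$. With probability $p$, call the oracle on row $i$ to get $\hat h$ and set $G'=h_i^0+(\hat h-h_i^0)/p$. Otherwise set $G'=h_i^0$. Let $G=G'-\ell_r(Y')$. Given the past and $i$, the mean of $G$ is
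\[
f_{r,i}=D(t_i\|q_r)+b_i .
\]
Let $\hat f_r$ have $i$th coordinate $\min\{G,\tau\}/\pi'_{r,i}$ and all other coordinates zero. Choose $\pi_{r+1}$ to maximise $\gamma\ip{\pi}{\hat f_r}-B(\pi,\pi_r)$ over the simplex. Here
\[
B(\pi,\pi_r)=\textstyle\sum_i(\sqrt{\pi_i}-\sqrt{\pi_{r,i}})^2/\sqrt{\pi_{r,i}}
\]
is the Bregman divergence of $-2\sum_i\sqrt{\pi_i}$. The output law is $\hat\pi=J^{-1}\sum_r\pi_r$. Write $\hat s=A_J/J$ and $\bar s=\hat\pi T$.

\textbf{Step 2 (Second moments).} By~\eqref{eq:flat}, $\EX e^{\ell_r(Y_r)}\le e^\Lambda$. So the positive part of $\ell_r(Y_r)$ has fourth moment at most $K\Lambda^4$. At the $a$th occurrence of a symbol, $-\ell_r(Y_r)\le\ln(4J/(Ma))$. Since $\sum_{a\le x}\ln^4(x/a)\le24x$, we obtain
\[
\textstyle J^{-1}\sum_r\EX\ell_r(Y_r)^4\le K\Lambda^4 .
\]
Given the past and $i$, the second moment of $G'$ is at most $K(\kappa+e_i^2/p)$. Let $\sigma_{r,i}^2$ be that of $G$. By Cauchy--Schwarz,
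\begin{align*}
\textstyle\sum_i\sqrt{\pi_{r,i}}\,e_i^2&\le\textstyle(\sum_ie_i^4)^{1/2},\\
\textstyle\sum_i\sqrt{\pi_{r,i}}\,\ip{t_i}{\ell_r^2}&\le\big(N\ip{\pi_rT}{\ell_r^4}\big)^{1/2}.
\end{align*}
Consequently
\begin{equation}
\textstyle J^{-1}\sum_r\EX\sum_i\sqrt{\pi_{r,i}}\,\sigma_{r,i}^2\le K\kappa\sqrt N .
\label{eq:second}
\end{equation}

\textbf{Step 3 (The input laws).} If $a\sqrt y\le1/2$, maximising a quadratic in $\sqrt x-\sqrt y$ gives
\[
a(x-y)-(\sqrt x-\sqrt y)^2/\sqrt y\le2y^{3/2}a^2 .
\]
This applies to $a=\gamma\hat f_{r,i}$ and $y=\pi_{r,i}$, because $\pi'_{r,i}\ge\sqrt{\pi_{r,i}/N}$. The three-point inequality for Bregman divergences then yields
\begin{multline*}
\gamma\ip{\pi^*-\pi_r}{\hat f_r}\le B(\pi^*,\pi_r)-B(\pi^*,\pi_{r+1})\\
+2\gamma^2\textstyle\sum_i\pi_{r,i}^{3/2}\hat f_{r,i}^2 .
\end{multline*}
Sum over $r$. Using $B(\pi^*,\pi_1)\le2\sqrt N$, $\pi_r'\ge\pi_r/2$ and~\eqref{eq:second},
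\[
\frac1J\sum_r\EX\ip{\pi^*-\pi_r}{\hat f_r}\le\frac{2\sqrt N}{\gamma J}+K\gamma\kappa\sqrt N\le K\delta .
\]
Clipping can only lower $G$. Also $-\ell_r\le\ln(1/\delta)\le\tau/2$, so $(G-\tau)_+\le G'^2/(2\tau)$. It follows that $\EX\ip{\pi^*}{f_r-\hat f_r}\le K\kappa/\tau\le K\delta$. Finally, $\ip{\pi^*}{f_r}\ge\tilde C$ by~\eqref{eq:golden}. Hence
\begin{equation}
\textstyle J^{-1}\sum_r\EX\ip{\pi_r}{f_r}\ge\tilde C-K\delta .
\label{eq:input}
\end{equation}

\textbf{Step 4 (The output laws).} Let $S=(1-\delta)\pi^*T+\delta u$ and $d_i=D(t_i\|S)+b_i$. The Kuhn--Tucker conditions for $\pi^*$ give $d_i\le\tilde C+2\delta$. Moreover
\[
\EX\ip{\pi_r}{f_r}=\EX\ip{\pi_r}{d}+\EX\ln\big(S(Y_r)/q_r(Y_r)\big).
\]
The add-one rule satisfies
\[
\textstyle\prod_rq_r(Y_r)\ge(1-\delta)^J\binom{J+M-1}{M-1}^{-1}e^{-JH(\hat s)}.
\]
The logarithm of the binomial coefficient is at most $J\zeta$, where
\[
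\zeta=\frac MJ\Big(1+\ln\Big(1+\frac JM\Big)\Big)\le\frac{K\delta}{\ln(M/\delta)} .
\]
Combining these facts with~\eqref{eq:input},
\begin{equation}
\EX\big[\tilde C+2\delta-\ip{\hat\pi}{d}\big]+\EX D(\hat s\|S)\le K\delta .
\label{eq:both}
\end{equation}
Both quantities under the expectations are nonnegative.

\textbf{Step 5 (From $\hat s$ to $\bar s$).} Fix $j$ and let $\bar A_r=\sum_{l\le r}(\pi_lT)_j$, which is predictable and increasing. In round $r$, the conditional mean increase of $(A_r-\bar A_r)^2/(1+\bar A_r)$ is at most $(\bar A_r-\bar A_{r-1})/(1+\bar A_r)$. Its final expectation is thus at most $\EX\ln(1+\bar A_J)$. Now use
\[
(\sqrt A-\sqrt{\bar A})^2\le2+2(A-\bar A)^2/(1+\bar A)
\]
and sum over $j$. By concavity, $\EX\sum_j(\sqrt{\hat s_j}-\sqrt{\bar s_j})^2\le2\zeta$.

Let $\psi_j(y)=y\ln(y/S_j)-y+S_j$. Since $v\ln^2v\le K(1+\ln_+v)(v\ln v-v+1)$ and $S_j\ge\delta/M$, the map $x\mapsto\psi_j(x^2)^{1/2}$ is $K\sqrt{\ln(M/\delta)}$-Lipschitz on $[0,1]$. Therefore
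\begin{equation}
\EX D(\bar s\|S)\le2\EX D(\hat s\|S)+K\zeta\ln(M/\delta)\le K\delta .
\label{eq:sbar}
\end{equation}
By~\eqref{eq:golden}, $\tilde I(\hat\pi)=\ip{\hat\pi}{d}-D(\bar s\|S)$. So $\EX[\tilde C-\tilde I(\hat\pi)]\le K\delta$.

\textbf{Step 6 (The rate).} Make one fresh call $\hat h_i$ per row and set $\hat V=\ip{\hat\pi}{\hat h}-D(\hat s\|u)$. Then $\hat V-\ip{\hat\pi}{d}$ equals
\[
\ip{\hat\pi}{\hat h-\tilde h}-D(\hat s\|S)+\ip{\bar s-\hat s}{\ln(MS)}.
\]
The first term has second moment at most $\delta^2$. The last is an average of martingale differences, with second moment at most $J^{-1}\EX\ip{\bar s}{\ln^2(MS)}$.

In this inner product, symbols with $MS_j\ge1$ contribute at most $\Lambda^2$. For the others use $\bar s_j\le e^2S_j+\psi_j(\bar s_j)$. By~\eqref{eq:sbar} they contribute at most $K+K\delta\ln^2(1/\delta)\le K$ in expectation. With~\eqref{eq:both}, this gives $\EX|\hat V-\tilde C|\le K\delta$.

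By Markov's inequality there is an absolute $K_0$ such that, with probability $0.9$, both $|\hat V-\tilde C|$ and $\tilde C-\tilde I(\hat\pi)$ are at most $K_0\delta$. Since $I\le\tilde I\le I+w$, the rate $\hat R=\hat V-w-2K_0\delta$ has the required properties.
\end{proof}

\subsection{Hidden-Row Lemma}

Consider two distributions on rows whose first $n$ outputs have laws within total variation $\theta$. Under $H_0$, draw all $N$ rows independently from the first. Under $H_1$, redraw a uniformly random set of $\nu$ \emph{hidden} rows from the second. The transcripts of any scheme with budget $m$ then satisfy
\begin{equation}
\TV\le\nu\theta+\nu m/(nN).
\label{eq:hay}
\end{equation}
To see this, give each row a tape of outputs, and couple the first $n$ entries of each hidden tape across the two hypotheses. The runs agree unless a coupling fails or the $H_0$ run reads more than $n$ entries of a hidden tape. That run is independent of the hidden set, and it reads so far on at most $m/n$ tapes.

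\begin{lemma}[Hidden rows]
\label{lem:hid}
Fix $g>\eps>0$ and $K_1$. There is $c>0$ such that the following holds for all large $M$ and $N\ge\ln^2M$. Let $U_0,U_1\in[0,4\ln^2M]$ have mean one, second moments at most $K_1$, and $\EX\varphi(U_1)-\EX\varphi(U_0)\ge g$. Let the integer $n\ge M^{1/3}$ satisfy
\[
M\cdot\TV\big(\Poi(4nU_0/M),\Poi(4nU_1/M)\big)\le c .
\]
Then a scheme with $C-\eps\le\hat R\le C$ with probability $0.7$ on every channel needs budget at least $cNn$.

If also $|U_0-1|,|U_1-1|\le\eta'$ for fixed $\eta'<\eta$, the same holds for schemes that succeed only on $\mathcal T(\eta)$.
\end{lemma}

\begin{proof}
Let $\zeta=(g-\eps)/4$, $\nu=\lceil2K_1/\zeta\rceil$ and $c=1/(20\nu)$. For $a\in\{0,1\}$, form a row of type $a$ by normalising $M$ independent copies of $U_a$. Condition on two events: their average is within $M^{-1/4}$ of $1$, and the row's divergence from $u$ is within $\zeta$ of $\EX\varphi(U_a)$. By Chebyshev's inequality these have probability $1-o(1)$ as $M\to\infty$.

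To sample such a row, draw Poisson counts with means $4n/M$ times the copies, and list the symbols in random order. There are at least $n$ of them with probability $1-o(1)$. Hence $\theta\le c+o(1)$. If $m\le cNn$, then~\eqref{eq:hay} is at most $0.1+o(1)$.

Under $H_0$, \eqref{eq:golden} gives $C\le\max_ih_i\le\EX\varphi(U_0)+\zeta$. Under $H_1$, let $\pi$ be uniform on the hidden rows. With probability $1-o(1)$,
\[
D(\pi T\|u)\le\chi^2(\pi T\|u)\le\Var(U_1)/\nu+o(1)\le\zeta ,
\]
so $C\ge\EX\varphi(U_1)-2\zeta$. The two capacity bounds differ by more than $\eps$. A successful scheme would therefore give $\TV\ge0.4-o(1)$, a contradiction.

For the last claim, $\EX t_{ij}=1/M$ by symmetry. Hoeffding's inequality and $N\ge\ln^2M$ give $\max_j|Ms_j-1|\to0$ in probability. Thus $T\in\mathcal T(\eta)$ with probability $1-o(1)$ under both hypotheses.
\end{proof}

\subsection{Two-Sided Bound for General Channels}

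\begin{theorem}[Pilot cost]
\label{thm:all}
There is an absolute $\eps_0>0$ such that, for $N\ge\ln^3M$ and $0<\eps\le\eps_0$, the class of all $N\times M$ channels has
\begin{equation}
\mc\asymp\frac{NM}{\eps\ln M}+\frac{N\ln^2\min\{N,M\}}{\eps^2},
\label{eq:main}
\end{equation}
with absolute implied constants. Moreover $\me\ge NM/(K\eps\ln M)$. Hence $\me\asymp\mc$ if also $\eps\ge(\ln^3M)/M$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Upper bound).} If $N\ge M$, take $\Lambda=1+\ln M$. Otherwise, first send $M$ uniformly random pilots and let $Z_j$ be the output counts. From then on, split output $j$ uniformly at random into $Z_j+1$ symbols. The new channel has $2M$ outputs and the same function $I(\cdot,T)$.

By Chernoff's bound, with probability $0.99$ we have $s_j/(Z_j+1)\le8\ln(100M)/M$ for all $j$. Since $t_{ij}\le Ns_j$ and $N\ge\ln^3M$, the new channel satisfies~\eqref{eq:flat} with $\Lambda=K\ln N$.

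Apply Lemma~\ref{lem:row} and Theorem~\ref{thm:red} with $\delta=\eps/K$. The mean number of pilots is of the order of~\eqref{eq:main} plus $M\ln^2(M/\eps)/\eps$. This extra term is absorbed by the first term of~\eqref{eq:main} if $\eps\ge M^{-2}$, and by the second otherwise. Stopping at $100$ times this bound loses at most $0.01$ in probability.

\textbf{Step 2 (Matched moments).} Let $M$ be large and $L=\lceil\ln M\rceil$. Put $\mathcal V=\{1,4,9,\dots,L^2\}\cup\{2,3,5\}$. Define weights $\mu_v$ by the partial fraction expansion
\[
\frac1z\prod_{v\in\mathcal V}\Big(1+\frac zv\Big)^{-1}=\sum_{v\in\mathcal V\cup\{0\}}\frac{\mu_v}{v+z}.
\]
Expanding at $z=\infty$ shows that $\mu$ annihilates polynomials of degree at most $L$. The residues are $\mu_0=1$ and $\mu_v=-\prod_{v'\in\mathcal V\setminus\{v\}}(1-v/v')^{-1}$. We have
\[
\prod_{l\le L,\,l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(L-j)!\,(L+j)!}{2\,L!^2}\ge\frac12 ,
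\]
so the three extra nodes give $|\mu_{j^2}|\le Kj^{-6}$. The weights at $2,3,5$ are bounded, since the corresponding products converge to nonzero limits.

The positive and negative parts of $\mu$ therefore have a common mass $z_0$ and a common first moment $z_1$, with $1\le z_0\le z_1\le K$. Let $U_1$ and $U_0$ equal $vz_0/z_1$, with $v$ drawn from the normalised positive and negative parts respectively. They have mean one, lie in $[0,L^2]$, have bounded second moments, and share $L$ moments. From $\varphi(v)=\int_0^\infty(\frac v{1+z}-1+\frac z{v+z})\,dz$ and $\sum_{\mathcal V}1/v\le3$,
\[
\EX\varphi(U_1)-\EX\varphi(U_0)=\frac1{z_1}\int_0^\infty\!\frac{dz}{\prod_{\mathcal V}(1+z/v)}\ge\frac1{3z_1}.
\]
This is at least an absolute constant $g>0$.

\textbf{Step 3 (First term).} Take $n=\lfloor M/(100L)\rfloor$. Then~\eqref{eq:poi} with $\lambda=4n/M$ is at most $4^{-L}=o(1/M)$. By Lemma~\ref{lem:hid}, accuracy $g/2$ with probability $0.7$ needs $NM/(K\ln M)$ pilots.

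Now take a scheme with budget $m$ and accuracy $\eps\le g/2$ for channels with $M+1$ outputs. Run it on $T$ followed by an erasure channel that passes each symbol with probability $\alpha=2\eps/g$. That channel has capacity $\alpha C(T)$, so $\hat R/\alpha$ has accuracy $g/2$.

Simulating one of its pilots needs a real pilot only with probability $\alpha$. Stopping after $20\alpha m$ real pilots leaves success probability at least $0.7$. Thus $m\ge NM/(K\eps\ln M)$. For bounded $M$, this bound follows from the next step.

\textbf{Step 4 (The bound $N/\eps^2$).} Use two outputs. Let one row be deterministic and the others Bernoulli$(1/2)$. Under $H_1$, one of the latter is Bernoulli$(1/2+\Delta)$ instead. The capacity of the resulting Z-channel has a positive derivative in $\Delta$, so $\Delta=K\eps$ raises $C$ by more than $\eps$. By Pinsker's inequality, \eqref{eq:hay} applies to the $N-1$ random rows with $\nu=1$ and $\theta\le\Delta\sqrt{2n}$. Taking $n=\lfloor1/(200\Delta^2)\rfloor$ gives $\me\ge N/(K\eps^2)$. This proves the second term when $M=2$ or $N<4$.

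\textbf{Step 5 (Second term).} Otherwise let $\Gamma=\min\{\lfloor N/2\rfloor,M-1\}\ge2$. Divide the rows into $\Gamma$ groups, each of size at least $\max\{2,N/(2\Gamma)\}$. A row outputs the name of its group with probability $1/2$, and an erasure otherwise. In each group independently, one uniformly chosen \emph{good} row has probability $1/2+\Delta$ instead, where $\Delta=1000\eps/\ln\Gamma$. Then $C\ge(\frac12+\Delta)\ln\Gamma$.

For small $\eps_0$, the erasure indicator carries at most $4\Delta^2\le\eps$ nats. Let $\beta$ be the mass that $\hat\pi$ gives to good rows, and $q$ the law of an unerased output. Then
\[
I(\hat\pi,T)\le\eps+(\tfrac12+\Delta\beta)\big(\ln\Gamma-D(q\|u)\big).
\]
So certification forces $\beta\ge0.998$ and $D(q\|u)\le4\eps$. The groups in which the good row is not the unique heaviest row have $\hat\pi$-mass at most $0.004$. By Pinsker's inequality they are at most $1\%$ of all groups. Guessing the heaviest row of a uniformly chosen group is therefore right with probability at least $0.74$.

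Abort this guess if the chosen group is about to receive more than $20m/\Gamma$ pilots. This loses at most $0.05$. Compare the stopped experiment with the one in which that group has no good row. Each pilot on the candidate row contributes divergence at most $4\Delta^2$. Average Pinsker's inequality over the candidate and apply Jensen's inequality. The guess is then right with probability at most $\frac12+\sqrt{80\Delta^2m/N}$. Hence $m\ge N/(K\Delta^2)$, as required.
\end{proof}

\section{Channels with Bounded Relative Deviation}
\label{sec:stair}

\subsection{The Moment Staircase}

\begin{theorem}[Pilot cost on $\mathcal T(\eta)$]
\label{thm:stair}
Fix $\eta\in(0,1)$, $k\ge2$ and $g_k(\eta)<\eps<g_{k-1}(\eta)$. For all large $M$ and $N\ge M^{1/k}\ln^2M$, the class $\mathcal T(\eta)$ has
\[
\me\asymp\mc\asymp NM^{1-1/k},
\]
with implied constants depending only on $\eta$ and $\eps$.
\end{theorem}

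\begin{proof}
Choose $\delta\le1/10$ with $g_k+(K+3)\delta\le\eps$, where $K$ is the constant of Theorem~\ref{thm:red}. Let $p(x)=\sum_{d\le k}c_dx^d$ be given by Lemma~\ref{lem:gap}. Below, $K'$ depends only on $\eta$ and $\eps$.

\textbf{Step 1 (A shared reference).} For a large integer $A$, send $n_1=AM$ uniformly random pilots. Let $\sigma_j$ be one plus the count of output $j$, divided by $n_1$, and put $x_j=s_j/\sigma_j$. For a binomial count $Z$ with mean $\lambda$,
\[
\EX[(Z+1)\cdots(Z+d)]^{-1}\le\lambda^{-d},
\]
so $\EX x_j^d\le d!$. A call on row $i$ draws counts $Z_j\sim\Poi(nt_{ij})$ and forms
\[
\hat h=\sum_j\Big[\frac{Z_j}n\ln(M\sigma_j)+\sigma_j\sum_{d\le k}c_d\frac{(Z_j)_d}{(n\sigma_j)^d}\Big].
\]

\textbf{Step 2 (Bias).} Let $e=p-\varphi$. Given $\sigma$, the bias is $\sum_j\sigma_je(t_{ij}/\sigma_j)$. With $s$ in place of $\sigma$, this sum lies in $[0,g_k+\delta]$, because $t_{ij}/s_j$ is admissible when $j\sim s$.

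Each of $|\ln x|$ and $|x^{d-1}-1|$, $0\le d\le k$, is at most $K'|1-1/x|(1+x^k)$. So for all rows at once, the two sums differ by at most
\[
\textstyle K'\sum_j|s_j-\sigma_j|(1+x_j^k).
\]
This also covers outputs with $s_j=0$, which contribute $c_0\sigma_j$. By Cauchy--Schwarz, its expectation is at most $K'\sum_j(\sqrt{s_j/n_1}+1/n_1)\le K'/\sqrt A$. Choose $A$ so that it is at most $\delta$ with probability $0.99$.

\textbf{Step 3 (Variance).} For $Z\sim\Poi(\lambda)$ and $1\le d\le k$, we have $\Var(Z)_d\le K'(\lambda^d+\lambda^{2d-1})$. Since $t_{ij}\le2s_j$, the variance of $\hat h$ given $\sigma$ is, for every row, at most
\[
\frac{2\ln^2(2AM)}n+K'\Big(\max_{1\le d\le k}\frac{n_1^{d-1}}{n^d}\Big)\sum_js_j(1+x_j^{2k}).
\]
The last sum is at most $K'$ with probability $0.99$. Take $n$ to be a large multiple of $M^{1-1/k}$. Then $\hat h+\delta$ is a $(g_k+3\delta,\delta)$-oracle; note that $g_k\le\ln2$.

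Theorem~\ref{thm:red} with $\Lambda=1+\ln M$ now uses $O(NM^{1-1/k}+M\ln^2M)$ pilots on average. Truncating as before proves the upper bound.

\textbf{Step 4 (Lower bound).} Take a pair attaining $g_{k-1}(\eta)$ and contract both variables slightly towards $1$. They still share $k-1$ moments, their gap still exceeds $\eps$, and they lie within some $\eta'<\eta$ of $1$. For $n=\lfloor c'M^{1-1/k}\rfloor$ with $c'\le1$, \eqref{eq:poi} gives $M\cdot\TV\le K'c'^k$. Choose $c'$ small and apply Lemma~\ref{lem:hid}.
\end{proof}

\subsection{Consequences for Certified Rates}

\begin{table}[t]
\centering
\caption{Bounds from Lemma~\ref{lem:gap} on the threshold $g_k(1/2)$, in nats.}
\label{tab:g}
\begin{tabular}{cccc}
\toprule
$k$ & Order of pilot budget & Lower bound & Upper bound\\
\midrule
2 & $NM^{1/2}$ & $1.15\times10^{-2}$ & $1.34\times10^{-2}$\\
3 & $NM^{2/3}$ & $1.53\times10^{-3}$ & $1.84\times10^{-3}$\\
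4 & $NM^{3/4}$ & $2.45\times10^{-4}$ & $3.00\times10^{-4}$\\
5 & $NM^{4/5}$ & $4.36\times10^{-5}$ & $5.42\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The chi-squared step]
Since $a_{d+1}<\rho a_d$, Lemma~\ref{lem:gap} shows that every step of the staircase is nonempty for $\eta\le4/5$; see Table~\ref{tab:g}. It also gives
\[
g_k(\eta)\sim\frac{2^{1-k}\eta^{k+1}}{k(k+1)}\quad(\eta\to0).
\]
In particular $g_2(\eta)\sim\eta^3/12$. The chi-squared certificate of~\cite{TNB} leaves a mutual-information gap $O(\eta)\chi^2=O(\eta^3)$. By Step~4 above, no scheme with $o(NM^{2/3})$ pilots certifies all of $\mathcal T(\eta)$ within a fixed $\eps<g_2(\eta)$, whatever computation it performs.
\end{remark}

\begin{remark}[The certificate need not trust $\eta$]
Once $\hat\pi$ is chosen, apply Lemma~\ref{lem:row} to the mixture $\hat\pi T$ and to $K\delta^{-2}\ln^2M$ rows drawn from $\hat\pi$. By~\eqref{eq:golden} and Chebyshev's inequality, this estimates $I(\hat\pi,T)$ within $K\delta$ with probability $0.99$ on every channel. For fixed $\delta$ it costs $O(M\ln M)$ pilots. So within the budget of Theorem~\ref{thm:stair}, the guarantee $\hat R\le I(\hat\pi,T)$ can be made valid for all channels. The bound on $\eta$ is needed only for closeness to capacity.
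\end{remark}

\section{Conclusion}

Certifying a near-capacity rate costs $O(N)$ row-entropy estimates, plus a number of pilots nearly linear in $N+M$. For $N\ge\ln^3M$ and small $\eps$, this gives the optimal order over all channels. Under bounded relative deviation and with enough inputs, the optimal exponent changes exactly at the moment gaps $g_k(\eta)$.

Two cases remain open. We have not determined the order for $N<\ln^3M$. For $\eps<(\ln^3M)/M$, our bounds on estimating the value of $C$ alone differ by a factor of up to $\ln^2\min\{N,M\}$.

\end{document}
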